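\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\J}{\mathcal{J}}
\newcommand{\predJ}{\hat{\mathcal{J}}}
\newcommand{\predS}{\hat{\mathcal{S}}}
\newcommand{\Out}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OPT}{\textnormal{\textsc{Opt}}}
\newcommand{\lap}{\textnormal{\textsc{LAP}}}
\newcommand{\ON}{\textnormal{\textsc{OnlineAlg}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Analysis of Learning-Augmented\\ Online Packet Scheduling with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A switch that schedules packets with deadlines can profit from a traffic
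forecast, provided that it can recover when the forecast fails. The algorithm
\lap{} of Liang, Stein and Wei does so using a threshold $\rho\ge1$ and a
$\gamma$-competitive fallback. Their main theorem bounds its competitive ratio
by the prediction error $\eta$ when $\eta\le\rho$, and by $\rho+\gamma+1$
otherwise; their proof assumes $\gamma<\rho+1$. We give a simpler proof, in
which robustness is a single chain of inequalities. It yields the bound
$\max\{\rho+1,2\gamma\}$ for all $\rho$ and $\gamma$. This implies the original
bound whenever $\gamma\le\rho+1$, and we show that the original bound fails
outside this range.
\end{abstract}

\section{Introduction}

A congested network switch cannot forward every packet in time. Packets differ
in importance and in urgency, and the switch must choose among them without
seeing the traffic to come. Online packet scheduling with deadlines models this
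choice: one packet is sent per step, and the aim is to maximize the weight sent
on time. An algorithm is judged by its competitive ratio, the worst-case factor
by which it falls short of the offline optimum.

Past traffic often says something about future traffic. A learning-augmented
algorithm receives such information as a prediction. It should be nearly optimal
when the prediction is good (consistency) and remain competitive when it is bad
(robustness). Liang, Stein and Wei~\cite{LSW} brought this model to packet
scheduling with their algorithm \lap. At each step, \lap{} follows the
prediction if a local test with threshold $\rho\ge1$ succeeds, and otherwise
follows a $\gamma$-competitive algorithm \ON.

In this paper, we give a short proof of their main
theorem~\cite[Theorem~3.7]{LSW}, for the same algorithm and the same error
measure $\eta$. That theorem states a competitive ratio of $\eta$ if
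$\eta\le\rho$, and of $\rho+\gamma+1$ if $\eta>\rho$.

\subsection{Our results}

\noindent\textbf{A simpler proof with a better bound.}
We show that \lap{} has ratio at most $\eta$ if $\eta\le\rho$, and at most
$\max\{\rho+1,2\gamma\}$ for every prediction (Theorem~\ref{thm:main}). The
latter is at most $\rho+\gamma+1$ whenever $\gamma\le\rho+1$, and in particular
for every threshold when $\gamma\le2$. For $\rho=1$ and
$\gamma=\phi\approx1.618$, the robustness guarantee improves from about $3.618$
to about $3.236$.

\medskip
\noindent\textbf{The exact range of the original bound.}
The statement in~\cite{LSW} does not restrict $\gamma$, but the last case of its
proof~\cite[Appendix~A]{LSW} explicitly uses $\rho+1>\gamma$. A restriction is
necessary. For every $\rho\ge1$ and $\gamma\ge2$, our bound is tight for some
$\gamma$-competitive fallback, so the bound $\rho+\gamma+1$ is false in general
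when $\gamma>\rho+1$ (Section~\ref{sec:lb}). Thus we prove the original theorem
for every pair $(\rho,\gamma)$ for which it is true.

\subsection{Technical overview}

Let $\tau$ be the last step at which the local test succeeds. The robustness
proof in~\cite{LSW} divides the optimal schedule into the jobs \emph{processed}
by time $\tau$ and the others. The test, however, concerns a different schedule:
the optimum $Q$ of the jobs released by time $\tau$. To relate the prefixes of
these two schedules, that proof uses three exchange arguments (Lemmas~3.2
and~3.5 and a claim in the appendix). It then treats three cases and balances
them with an auxiliary parameter.

We divide the optimum into the jobs \emph{released} by time $\tau$ and the
others. The first part weighs no more than $Q$, by the definition of $Q$. The
test pays for the jobs that $Q$ processes by time $\tau$. What remains is two
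schedules that lie entirely after $\tau$, and \ON{} is competitive against each
of them once the jobs already sent are removed. The exchange arguments, the
cases and the parameter are no longer needed.

Three ingredients come from~\cite{LSW}: the argument for $\eta\le\rho$, the cut
at the last successful test, and the observation that a job scheduled after the
cut has either been sent already or is available to \ON.

\subsection{Related works}

\noindent\textbf{Online packet scheduling with deadlines.}
The problem goes back to Hajek~\cite{Hajek} and Kesselman et al.~\cite{KLM}.
The algorithm \textsc{Greedy}, which sends the heaviest pending packet, is
$2$-competitive~\cite{KLM}. The best possible deterministic ratio is
$\phi$~\cite{Hajek,VCJS}; it was attained first for agreeable
deadlines~\cite{JLSS} and later for all instances~\cite{VCJS}.

\medskip
\noindent\textbf{Learning-augmented algorithms.}
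The notions of consistency and robustness come from~\cite{LV,PSK}. The closest
work to ours is~\cite{LSW}, which contains the only earlier analysis of \lap{}
that we know of. Separating old from new input at a switching time is a familiar
device. Antoniadis et al.~\cite{ASSS} use it for interval scheduling, and Hsieh
and Liang~\cite{HL} use it for FIFO buffers. In both analyses, the input that
straddles the switch costs an additive term. Here it is paid for by the
algorithm's own gain.

\section{Preliminaries}
\label{sec:prelim}

We use the model of~\cite{LSW}. Time consists of the steps $0,\dots,T$. An
instance $\J$ is a finite set of unit jobs $j=(r_j,d_j,w_j)$, with integer
release times and deadlines $0\le r_j<d_j\le T+1$ and weights $w_j\ge0$. Job $j$
is revealed at time $r_j$. It is \emph{pending} at time $t$ if $r_j\le t<d_j$
and it has not been processed earlier. A \emph{schedule} processes at most one
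pending job per step; an idle step counts as processing a new dummy job of
weight zero.

We identify a schedule $X$ with its set of jobs and write $W(X)$ for its weight.
Its job at time $t$ is $X^{(t)}$, and its parts up to and after time $t$ are
$X^{(\le t)}$ and $X^{(>t)}$. We write $\J_{\le t}=\{j\in\J:r_j\le t\}$, and
$\OPT(\J)$ for a schedule of maximum weight.

As in~\cite{LSW}, weights are distinct and optimal schedules are
\emph{canonical}: among their own pending jobs they process the one with the
earliest deadline, breaking ties in favor of the heavier job. They omit any job
of weight zero. The proof of Theorem~\ref{thm:main} uses none of these three
conventions.

\medskip
\noindent\textbf{Predictions and their error.}
A predicted instance $\predJ$ is given in advance. Let $\predS$ be the choices
made by its optimal schedule, so that $\predS(\predJ)=\OPT(\predJ)$. Following
these choices on the true instance produces a schedule $\predS(\J)$. The
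prediction error is
\begin{equation}\label{eq:eta}
  \eta=\max_{0\le t\le T}
  \frac{W(\OPT(\J_{\le t})^{(\le t)})}{W(\predS(\J)^{(\le t)})}\,.
\end{equation}
Throughout, $0/0=1$ and $x/0=\infty$ for $x>0$. For Theorem~\ref{thm:main}, it
matters only that $\predS(\J)$ is a schedule for $\J$.

\medskip
\noindent\textbf{Performance metrics.}
All algorithms are deterministic. An algorithm is \emph{$\gamma$-competitive} if
it gains at least $W(\OPT(\J))/\gamma$ on every instance $\J$. An algorithm with
predictions is \emph{$\beta$-robust} if it is $\beta$-competitive for every
prediction, and \emph{$1$-consistent} if it is optimal whenever $\eta=1$.

\section{Algorithms}
\label{sec:alg}

\subsection{Description of the algorithm}

Algorithm~\ref{alg:lap} restates \lap. The condition in Line~3 is the
\emph{local test}.

\begin{algorithm}[H]
\caption{\lap{} (Liang, Stein and Wei~\cite{LSW})}
\label{alg:lap}
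\begin{algorithmic}[1]
\item[\textbf{Input:}] Prediction $\predJ$, threshold $\rho\ge1$,
  $\gamma$-competitive algorithm \ON.
\STATE Compute $\predS$ from $\predJ$, and set $\Out\gets\emptyset$
\FOR{$t=0,\dots,T$}
  \IF{$\predS(\J)^{(t)}\notin\Out$ \textbf{and}
      $W(\OPT(\J_{\le t})^{(\le t)})\le\rho\,W(\Out\cup\{\predS(\J)^{(t)}\})$}
    \STATE Process $\predS(\J)^{(t)}$ and add it to $\Out$
  \ELSE
    \STATE Process the job that \ON{} selects from the remaining jobs and add it
      to $\Out$
  \ENDIF
\ENDFOR
\STATE \textbf{return} $\Out$
\end{algorithmic}
\end{algorithm}

To make Line~6 precise, let the \emph{residual instance} $\R_s$ consist of the
jobs $j\in\J$ with $d_j>s$ that \lap{} has not processed before time $s$, with
release times $\max\{r_j,s\}$. During a maximal block of failed tests that
starts at time $s$, \lap{} follows one run of \ON{} on $\R_s$. This is also how
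the analysis in~\cite[Appendix~A]{LSW} uses \ON. If \ON{} decides from the
pending jobs alone, it is the same as calling \ON{} anew at every step.

\subsection{Analysis of the algorithm}

We first treat small errors (Lemma~\ref{lem:small}), then prove robustness
(Lemma~\ref{lem:robust}), and finally combine the two.

\begin{lemma}\label{lem:small}
If $\eta\le\rho$, then the output $\Out$ of \lap{} satisfies
$W(\OPT(\J))\le\eta\,W(\Out)$.
\end{lemma}

\begin{proof}
Suppose that all tests before time $t$ succeed, so that \lap{} has processed
exactly $\predS(\J)^{(\le t-1)}$. This set does not contain $\predS(\J)^{(t)}$,
and the inequality in Line~3 holds by~\eqref{eq:eta} and $\eta\le\rho$. So the
test at time $t$ succeeds too. By induction $\Out=\predS(\J)$, and the term
$t=T$ of~\eqref{eq:eta} gives the claim.
\end{proof}

\begin{lemma}\label{lem:robust}
For every prediction, the output $\Out$ of \lap{} satisfies
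$W(\OPT(\J))\le\max\{\rho+1,2\gamma\}\,W(\Out)$.
\end{lemma}

\begin{proof}
Let $\tau$ be the last time at which the test succeeds, or $-1$ if it never
does. Put
\[
  A=\Out^{(\le\tau)},\qquad B=\Out^{(>\tau)},\qquad
  Q=\OPT(\J_{\le\tau}),\qquad N=\OPT(\J)\setminus\J_{\le\tau}.
\]
The test at time $\tau$ gives $W(Q^{(\le\tau)})\le\rho\,W(A)$; for $\tau=-1$
both sides are zero.

Each of $Q^{(>\tau)}\setminus A$ and $N$ is a schedule that uses only steps
after $\tau$ and contains no job of $A$. Hence each is a schedule for
$\R_{\tau+1}$. Since $B$ is the output of \ON{} on $\R_{\tau+1}$, each has
weight at most $\gamma\,W(B)$.

Finally, $\OPT(\J)\setminus N$ is a schedule for $\J_{\le\tau}$, so it weighs at
most $W(Q)$. Therefore
\begin{align*}
  W(\OPT(\J))
  &\le W(Q)+W(N)\\
  &\le W(Q^{(\le\tau)})+W(A)+W(Q^{(>\tau)}\setminus A)+W(N)\\
  &\le(\rho+1)\,W(A)+2\gamma\,W(B)\\
  &\le\max\{\rho+1,2\gamma\}\,W(\Out).\qedhere
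\end{align*}
\end{proof}

The two lemmas together are the main theorem.

\begin{theorem}\label{thm:main}
For every $\rho\ge1$ and every $\gamma$-competitive \ON, the competitive ratio
of \lap{} is at most
\[
\begin{cases}
  \eta & \text{if }\eta\le\rho,\\
  \max\{\rho+1,\,2\gamma\} & \text{if }\eta>\rho.
\end{cases}
\]
In particular, if $\gamma\le\rho+1$, the ratio in the second case is at most
$\rho+\gamma+1$.
\end{theorem}

Taking $\eta=1$ shows that \lap{} is $1$-consistent. A separate fact
from~\cite[Lemma~3.2]{LSW} is that an exact prediction does have $\eta=1$.
Theorem~\ref{thm:main} does not depend on it, but for completeness
Appendix~\ref{app:alg} gives a short proof.

\begin{proposition}\label{prop:exact}
If $\predJ=\J$, then $\eta=1$.
\end{proposition}

\section{Lower bound}
\label{sec:lb}

Two small examples explain the two terms of Theorem~\ref{thm:main}. They are
verified in Appendix~\ref{app:lb}.

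\begin{proposition}\label{prop:lb}
For every $\rho\ge1$ and every \ON, \lap{} is not $\beta$-robust for any
$\beta<\rho+1$.
\end{proposition}

\begin{theorem}\label{thm:lb}
For every $\gamma\ge2$ there is a $\gamma$-competitive \ON{} such that, for
every $\rho\ge1$, there are inputs on which both $\eta$ and the ratio of \lap{}
are arbitrarily close to $2\gamma$.
\end{theorem}

If $\gamma>\rho+1$, then $\gamma>2$ and $2\gamma>\rho+\gamma+1$.
Theorem~\ref{thm:lb} then gives an input with $\eta>\rho$ on which the ratio
exceeds $\rho+\gamma+1$. So the condition $\gamma\le\rho+1$ cannot be weakened.
In the excluded range one can still obtain the value $\rho+\gamma+1$ by
replacing the fallback with \textsc{Greedy}, since there
$\max\{\rho+1,4\}\le\rho+\gamma+1$.

\section{Summary and open problems}

Dividing the optimum by release time reduces the robustness of \lap{} to one use
of the local test and two uses of the guarantee of \ON. The resulting bound
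$\max\{\rho+1,2\gamma\}$ is the best possible in terms of $\rho$ and $\gamma$
when $\gamma\ge2$.

We do not know whether the term $2\gamma$ is tight for $\phi\le\gamma<2$. We
also leave open the best robustness of a deterministic $1$-consistent algorithm.
It is at least $2$ by~\cite[Proposition~4.1]{LSW}, and at most $2\phi$ by
Theorem~\ref{thm:main} with the fallback of~\cite{VCJS}.

\appendix

\section{Missing proofs in Section~\ref{sec:alg}}
\label{app:alg}

We use two classical facts. The sets of jobs that can be matched to distinct
admissible steps are the independent sets of a matroid~\cite{EF}. In a matroid
with distinct positive weights, the maximum-weight independent set is unique and
consists of the elements not spanned by the heavier elements~\cite{Edmonds}.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Fix $t$, and let $O=\OPT(\J)=\predS(\J)$ and $Q=\OPT(\J_{\le t})$. Disregard
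jobs of weight zero. A job spanned by the heavier jobs of $\J_{\le t}$ is also
spanned by the heavier jobs of $\J$. Hence $O\cap\J_{\le t}\subseteq Q$. (This
inclusion is standard; compare~\cite[Fact~2.3]{Jez}.)

We claim that if $Q$ processes a job $j\in O$ at a time $s\le t$, then $O$
processes $j$ by time $s$. Take a counterexample with $s$ minimal. Then $j$ is
pending for $O$ at time $s$, so $O$ processes at time $s$ a job $i$ that has
priority over $j$ in the canonical order. Since $r_i\le s\le t$, we have
$i\in Q$. As $Q$ is canonical and selects $j$ at time $s$, it has processed $i$
before $s$. Thus $i$ is an earlier counterexample, a contradiction.

By the claim, $Q^{(\le t)}$ and $O^{(>t)}$ are disjoint, so together they form a
schedule for $\J$. The optimality of $O$ gives
$W(Q^{(\le t)})\le W(O^{(\le t)})$. Hence every term of~\eqref{eq:eta} is at
most $1$, and the term $t=T$ equals $1$.
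\end{proof}

\section{Missing proofs in Section~\ref{sec:lb}}
\label{app:lb}

In both examples $T=1$, and $\varepsilon>0$ is small. Every predicted job
arrives exactly as predicted, and $\predS(\J)$ processes it at its planned time.

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Let $a=(0,1,\rho-\varepsilon)$ and $b=(0,2,1)$, and take $\J=\{a,b\}$ and
$\predJ=\{b\}$. The optimum processes $a$ and then $b$. At time $0$ the
prediction proposes $b$, and the test succeeds because
$\rho-\varepsilon\le\rho$. No job is pending at time $1$, so the ratio is
$\rho+1-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Call a step $t$ \emph{final} if some job is pending and all pending jobs have
deadline $t+1$. In a final step, let \ON{} process the lightest pending job
whose weight is at least $1/\gamma$ times the largest pending weight. In any
other step, let it process the heaviest pending job, if there is one.

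The usual charging argument for \textsc{Greedy}~\cite{Hajek,KLM} shows that this
algorithm is $\gamma$-competitive. Suppose the optimum processes $j$ at time
$t$. If \ON{} processed $j$ before $t$, charge $w_j$ to $j$. Otherwise $j$ is
pending for \ON{} at time $t$, and we charge $w_j$ to the job that \ON{}
processes then. A job $g$ processed in a non-final step receives at most two
charges, each at most $w_g$. A job $g$ processed in a final step cannot be
processed later by the optimum, so it receives at most one charge, of at most
$\gamma w_g$. Since $\gamma\ge2$, each job $g$ is charged at most $\gamma w_g$.

Now let $\varepsilon<1/\gamma$, and take $\J=\{a,b,c,e\}$ and $\predJ=\{a,e\}$,
where
\[
  a=(0,1,\varepsilon),\qquad b=(0,2,1),\qquad
  c=(1,2,1-\varepsilon),\qquad e=(1,2,1/\gamma).
\]
The schedule $\OPT(\J_{\le0})$ processes $a$ and then $b$. So the test at time
$0$ succeeds, and \lap{} processes $a$. At time $1$ the pending jobs are $b$,
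$c$ and $e$, and the step is final. Both the prediction and \ON{} select $e$, so
\lap{} processes $e$ whatever the outcome of the test. The optimum for $\J$
processes $b$ and then $c$. Hence both $\eta$ and the ratio of \lap{} equal
$(2-\varepsilon)/(\varepsilon+1/\gamma)$, which tends to $2\gamma$ as
$\varepsilon\to0$.
\end{proof}

\end{document}
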